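# Minimax Rates for Varying-Coefficient Mixed Effects Models with Irregular Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be gained from within-subject dependence in the varying-coefficient mixed effects model, with $n$ subjects observed at $m$ independent random times each. The coefficients have Hölder smoothness $\beta\ge1$ and the random effects have smoothness $s\ge\beta$. The error distribution has an endpoint and puts mass of order $u^a$ within distance $u$ of it; uniform and exponential errors have $a=1$. For $1/2<a<2$, under a regularity condition on the error density, the minimax mean squared error is of order
$$\{n\,m^{(2s+1)/(as+1)}\}^{-2\beta/(2\beta+1)}+n^{-1}.$$
The rate is attained without knowing the distributions of the errors, random effects or visit times, provided that $a,\beta,s$ and a bound on the model constants are known. For uniform errors and $\beta=s=2$, the sparse-to-dense transition moves from $m\asymp n^{1/4}$ to $m\asymp n^{3/20}$. Linear estimators, including generalized least squares with the true covariance, obtain none of this gain in rate. For $a\ge1$, estimators confined to the usual kernel window gain at most a logarithmic factor. An example with two visits per subject shows that the formula fails for every $a<1/2$.

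**Keywords** Functional varying coefficient models · Within-subject correlation · Irregular errors · Minimax lower bound · Phase transition

## 1 Introduction

In longitudinal and functional data, each measurement of a subject helps to predict the others. A basic question is how much this improves the estimation of population-level curves. We consider the functional varying-coefficient mixed effects model
$$Y_{ij}=x_i^T\alpha(t_{ij})+\eta_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$
Here $\alpha:[0,1]\to\mathbb R^p$ is unknown, the $\eta_i$ are independent copies of a centered process with covariance $\Sigma$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. Covariates, times, random effects and errors are mutually independent. The case $x_i\equiv1$ is mean function estimation.

Zhu et al. (2012) studied local linear estimation in this model. Cai et al. (2020) refined it in two ways: they weighted each subject by the inverse of its covariance matrix $V_i$, and they used observations outside the kernel window. As in Wang (2003), the variance they report is governed by the diagonal of $V_i^{-1}$. These entries are at most $\sigma^{-2}$, so the gain over working independence is bounded, however many visits there are.

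The benchmark for $\beta$-smooth curves is the mean squared error
$$(nm)^{-2\beta/(2\beta+1)}+n^{-1} \tag{2}$$
of Cai and Yuan (2011), with its transition at $m\asymp n^{1/(2\beta)}$. See Zhang and Wang (2016) for kernel estimators, Law and Ritov (2021) for varying coefficients, and Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026) for recent developments. The rate (2) is sharp for Gaussian errors.

However, model (1) also admits errors whose support has a sharp endpoint. If the mass within $u$ of the endpoint is of order $u^a$, with $a<2$, a single curve can be recovered with squared error $m^{-2\beta/(a\beta+1)}$ (Hall and Van Keilegom 2009; Jirak et al. 2014). These results do not apply to the pooled data in (1), because the random effects blur the endpoint. Averaging single-curve estimates leaves their bias intact.

The closest earlier work is that of Reiß and Selk (2017). For one curve with $\beta\le1$ and exponential errors of known scale, they constructed unbiased estimators of linear functionals with the optimal variance $m^{-(2\beta+1)/(\beta+1)}$. This anticipates our exponent of $m$ in the case $a=1$, $s=\beta=1$. They did not consider random effects or unknown error distributions.

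Let $s\ge\beta\ge1$ be the smoothness of the random effects, and put
$$m_*=m^{(2s+1)/(as+1)},\qquad \mathcal E_{n,m}=(nm_*)^{-2\beta/(2\beta+1)}+n^{-1}. \tag{3}$$
Under the conditions in Appendix A.1, we prove the following.

(i) For $0<a<2$, an explicit estimator attains the rate $\mathcal E_{n,m}$ with the error distribution unknown.

(ii) For $1/2<a<2$ and error densities that are regular away from finitely many points, no estimator has a better rate. Thus $m$ visits are worth $m_*$ visits with Gaussian errors. Linear estimators cannot beat (2).

(iii) For $1\le a<2$ and the same densities, a gain by a power of $m$ requires observations outside the usual kernel window. The global smoothing principle used by Cai et al. (2020) is then necessary for the optimal rate.

(iv) For gamma errors of shape $a<1/2$, two uniformly distributed visits per subject already improve the exponent of $n$. The threshold $1/2$ in (ii) therefore cannot be lowered.

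Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Methods

The procedure has two steps. We first compute an initial estimate of $\alpha$ and predict each random effect from half of that subject's visits. We then remove the bias of these predictions by pooling the remaining visits.

To lighten notation, suppose that $2n$ subjects are available; this affects constants only. If $m_*>n^{1/(2\beta)}$, keep the largest number of visits per subject for which $m_*\le n^{1/(2\beta)}$, and call that number $m$. Define
$$b=\frac1{\lceil m^{1/(as+1)}\rceil},\qquad \delta=b^s,\qquad b_1=\frac b{\lceil b\delta^{-1/\beta}\rceil},\qquad h=(nm_*)^{-1/(2\beta+1)}. \tag{4}$$
When $1/v$ is an integer, a *$v$-cell* is an interval of the partition of $[0,1]$ into pieces of length $v$.

Fix large constants $A_1$ and $A_2$. For a symmetric matrix $B$, let $B^-=B^{-1}$ if its eigenvalues lie in $[1/A_1,A_1]$, and let $B^-=0$ otherwise. Let $\Pi$ be the projection onto the centered Euclidean ball of radius $A_2$.

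We use piecewise polynomial least squares. Given $N$ times $t_\iota$ and a target point $t$, let $J$ be the $v$-cell containing $t$. Let $\mathbf u$ be the vector of monomials of degree less than $\beta$ in the variable that rescales $J$ to $[0,1]$, extended by zero outside $J$. The smoothing weights are
$$\omega_\iota^v(t)=\frac{\mathbf u(t)^TB^-\mathbf u(t_\iota)}{Nv},\qquad B=\frac1{Nv}\sum_\iota\mathbf u(t_\iota)\mathbf u(t_\iota)^T. \tag{5}$$

### 2.1 Initial estimation

Let $Y^\circ_{i1}$ be $Y_{i1}$ truncated to $[-1/\delta,1/\delta]$. From the first visits of subjects $n+1,\dots,2n$, compute
$$\widehat\Omega=\frac1n\sum_{i>n}x_ix_i^T,\qquad \tilde\alpha(t)=\widehat\Omega^-\sum_{i>n}\omega^{b_1}_{i1}(t)\,x_iY^\circ_{i1}.$$

For $i\le n$, put $\tilde Y_{ij}=Y_{ij}-x_i^T\tilde\alpha(t_{ij})$, and let $m_0=\lfloor m/2\rfloor$. On each $b$-cell $I$, let $P_i$ maximize $\int_Iq$ over polynomials $q$ of degree less than $s$ such that
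$$\sup_I|q|\le m,\qquad q(t_{ij})\le\tilde Y_{ij}\quad\text{for all }j\le m_0\text{ with }t_{ij}\in I. \tag{6}$$
Ties are broken lexicographically, and $P_i=0$ on $I$ if there is no such polynomial. This is a version of the boundary estimators of Hall and Van Keilegom (2009), Jirak et al. (2014) and Drees et al. (2019). It predicts $\eta_i+u_0$, where $u_0$ is the unknown lower endpoint of the errors.

### 2.2 Refined estimation for varying-coefficient functions

There remain $N=n(m-m_0)$ observations, with $i\le n$ and $j>m_0$. Let $R_{ij}=\tilde Y_{ij}-P_i(t_{ij})$ be their residuals and $\bar R$ the average residual. Sums and weights in this subsection refer to these observations.

Fix a smooth nonincreasing function $\psi$ that equals $e^{-y}$ for $y\ge-1$ and is constant for $y\le-2$. Put $r=\lfloor3\beta\rfloor+1$, and let $c_0,\dots,c_r$ solve the Vandermonde system
$$\sum_{l=0}^rc_l\,l^j=-\mathbf 1\{j=1\},\qquad j=0,\dots,r. \tag{7}$$
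With $\Delta_k=2^k\delta$, define
$$\widehat G_k^v(t)=\Delta_k\sum_{l=0}^rc_l\,\Pi\left(\frac{\sum_{i,j}\omega^v_{ij}(t)\,x_i\,\psi(R_{ij}/\Delta_k)^l}{N^{-1}\sum_{i,j}\psi(R_{ij}/\Delta_k)^l}\right). \tag{8}$$
Let $K$ be the smallest nonnegative integer with $8^{-K}b_1\le h$, and put $h_k=8^{k-K}b_1$. The estimator is
$$\widehat\alpha(t)=\Pi\{\tilde\alpha(t)+\widehat\Omega^-\widehat\mu(t)\},$$
where
$$\widehat\mu(t)=\frac1n\sum_{i\le n}x_i\{P_i(t)+\bar R\}+\widehat G_0^{h_0}(t)+\sum_{k=1}^K\{\widehat G_k^{h_k}(t)-\widehat G_{k-1}^{h_k}(t)\}. \tag{9}$$

**Remark 1** A residual is the sum of a prediction error $\theta$, of order $\delta$, and the nonnegative variable $\varepsilon-u_0$. Given $\theta$, the mean of $e^{-\lambda R}$ is $e^{-\lambda\theta}$ times an unknown Laplace transform, which cancels in the ratio in (8). The coefficients (7) then differentiate numerically at $\lambda=0$. Larger $\Delta_k$ gives less bias and more variance. The successive corrections are small, so they can be smoothed with larger bandwidths.

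The telescoping sum follows the multilevel idea of Heinrich and Sindambiwe (1999). High-power transforms that emphasize an endpoint were used by Girard and Jacob (2008).

## 3 Asymptotic properties

The conditions are stated in Appendix A.1. In brief:

- (C1) and (C2) bound the design density and the covariates.
- (C3) gives $\alpha$ smoothness $\beta\ge1$ and $\eta$ smoothness $s\ge\beta$.
- (C4) says that the errors have an endpoint of order $a$.
- (C5) says that the error density has finitely many singularities, none sharper than order $a$.

The risk $\mathcal R(\widehat\alpha)$ denotes either $E|\widehat\alpha(t_0)-\alpha(t_0)|^2$, for a fixed $t_0\in[0,1]$, or $E\int_0^1|\widehat\alpha-\alpha|^2$. The constants $c,C>0$ do not depend on $n$, $m$ or $t_0$. Throughout, $n\ge2$ and $m\ge1$.

**Theorem 1** *Let $0<a<2$. If $A_1$ and then $A_2$ are chosen large enough, depending only on the constants in the conditions and on $\psi$, the estimator of Section 2 satisfies*
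$$\mathcal R(\widehat\alpha)\le C\,\mathcal E_{n,m}$$
*uniformly over all models satisfying (C1)–(C4).*

In the following results, the distributions of the times, covariates and errors are fixed. Suprema are over $\alpha$ and the distribution of $\eta$ satisfying (C3). The lower bounds hold even if all four distributions are given to the statistician.

**Theorem 2** *Let $1/2<a<2$ and assume (C1), (C2) and (C5). Then*
$$\inf_{\widehat\alpha}\sup\mathcal R(\widehat\alpha)\ge c\,\mathcal E_{n,m}.$$
*Hence, if (C4) also holds, the minimax risk is of order $\mathcal E_{n,m}$. If the infimum is restricted to estimators that are linear in the responses, with weights depending on the covariates, the times, $\Sigma$ and $\sigma^2$, it is at least a constant multiple of (2).*

**Theorem 3** *Let $1\le a<2$ and assume (C1), (C2) and (C5). Every estimator of $\alpha(t_0)$ that uses only responses with $|t_{ij}-t_0|\le w$ satisfies*
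$$\sup E|\widehat\alpha(t_0)-\alpha(t_0)|^2\ge c\,\{nm(1+mw)^{(2-a)/a}\log(3m)\}^{-2\beta/(2\beta+1)},$$
*where $c$ does not depend on $w$.*

**Theorem 4** *Let $0<a<1/2$ and $m=2$. Assume (C2), let the times be uniform, and let $\varepsilon+a$ have the gamma distribution with shape $a$ and scale one. Then*
$$c\,n^{-\beta/(\beta+a)}\le\inf_{\widehat\alpha}\sup\mathcal R(\widehat\alpha)\le C\,(n^{-1}\log^2n)^{\beta/(\beta+a)}.$$
*These errors satisfy (C4) and (C5), and the right-hand side is $o(\mathcal E_{n,2})$.*

**Remark 2** For $s=\beta$, the first term of (3) factors as
$$n^{-2\beta/(2\beta+1)}\cdot m^{-2\beta/(a\beta+1)}.$$
Subjects enter with the exponent of regular regression, and visits with that of boundary regression. In particular, for bounded $m$ and $\beta=2$, the rate $n^{-4/5}$ of Cai et al. (2020) cannot be improved under the conditions of Theorem 2. What can be improved is the dependence on $m$. Unlike (2), the optimal rate also improves with the smoothness of the random effects.

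**Remark 3** For given bandwidths and matrices $V_i$, every iterate of the algorithm of Cai et al. (2020) is linear in the responses. The last part of Theorem 2 therefore applies to it, even with the true $V_i$. For $m\le n^{1/(2\beta)}$, the usual window $w\asymp(nm)^{-1/(2\beta+1)}$ has $mw\le C$. By Theorem 3, nonlinear processing within this window gains at most a logarithmic factor when $a\ge1$.

## 4 Examples

**Example 1** After centering, (C4) and (C5) hold with $a=1$ for uniform, exponential and left-truncated normal errors. They hold with index $a\in(0,2)$ for gamma and Weibull errors of shape $a$, and for Beta$(a,a')$ errors with $a'\ge a$. An upper endpoint is handled by changing signs. Table 1 lists some of the resulting rates.

**Table 1** Minimax rates for $\beta=2$

| Errors | $s$ | Risk | Root-$n$ threshold for $m$ |
|---|---|---|---|
| Gaussian | any $s\ge2$ | $n^{-4/5}m^{-4/5}+n^{-1}$ | $n^{1/4}$ |
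| Gamma, shape $3/2$ | 2 | $n^{-4/5}m^{-1}+n^{-1}$ | $n^{1/5}$ |
| Uniform or exponential | 2 | $n^{-4/5}m^{-4/3}+n^{-1}$ | $n^{3/20}$ |
| Uniform or exponential | 3 | $n^{-4/5}m^{-7/5}+n^{-1}$ | $n^{1/7}$ |

**Example 2** In simulations with Gaussian errors, Cai et al. (2020) found fewer visits per subject preferable when the total number of observations was about the same. For uniform errors and $\beta=s=2$, the minimax comparison goes the other way. Bounded $m$ gives risk of order $(nm)^{-4/5}$, whereas $m\asymp n^{3/20}$ gives $(nm)^{-20/23}$.

## 5 Conclusions

For errors with a sharp endpoint, within-subject dependence can improve the rate of convergence by a power of the number of visits. Under (C1)–(C5) we determined this power for $1/2<a<2$, and we showed that the range cannot be extended below $1/2$.

Several questions remain open. Our estimator requires $a,\beta,s$ and a bound on the model constants, and we have not examined its finite-sample performance. We have also not determined the minimax rate for $s<\beta$, for $a=1/2$, or for $a<1/2$ with more than two visits.

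## Appendix

### A.1 Regularity conditions and notations

Let $\|\cdot\|_\beta$ be the usual Hölder norm on $[0,1]$, based on derivatives up to order $\lceil\beta\rceil-1$. Fix $L\ge1$ and $1\le\beta\le s$.

- **(C1)** The $t_{ij}$ are i.i.d. copies of a variable $T$ with density $1/L\le f\le L$ on $[0,1]$.
- **(C2)** The $x_i$ are i.i.d. with $|x_i|\le L$, and the eigenvalues of $\Omega=E(x_ix_i^T)$ are at least $1/L$.
- **(C3)** $\|\alpha\|_\beta\le L$, $E\eta(t)=0$ for all $t$, and $E\exp(\|\eta\|_s/L)\le2$.
- **(C4)** $E\varepsilon=0$, and for some $u_0$ the variable $U=\varepsilon-u_0$ satisfies $U\ge0$, $EU^2\le L$, and $u^a/L\le P(U\le u)\le Lu^a$ for $0<u\le1$.
- **(C5)** The errors have a density $g$ such that $\sqrt g$ is locally absolutely continuous outside a nonempty finite set. With $d(y)$ the distance to this set,
$$\int_{d<u}g\le Lu^a,\qquad\int_{d\ge u}\{(\sqrt g)'\}^2\le Lu^{a-2},\qquad0<u\le1.$$

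For an interval $J$, write $\|F\|_{\beta,J}$ for the norm of $F$ after rescaling $J$ to $[0,1]$. If $J'\subset J$, a Taylor polynomial $q$ of degree less than $\beta$ satisfies
$$\|F-q\|_{\beta,J'}\le C\|F\|_{\beta,J}\,(|J'|/|J|)^\beta, \tag{A.1}$$
and likewise with $s$ in place of $\beta$. We also use the equivalence of norms on polynomials of bounded degree. From (4),
$$mb\delta^a\asymp1,\qquad m_*b\delta^2\asymp1,\qquad b_1^\beta\asymp\delta. \tag{A.2}$$

### A.2 Proof of Theorem 1

After the reduction in Section 2 we have $m_*\le n^{1/(2\beta)}$. Thus $h^{2\beta}\ge1/n$, and $h^{2\beta}$ has the order of the original $\mathcal E_{n,m}$. It suffices to bound the pointwise risk by $Ch^{2\beta}$, uniformly in $t$.

Since $\beta\ge1$, (A.2) gives $n\ge m_*^2\ge c\delta^{-4}$ and $b_1\ge c\delta$. Also $h\le1/m_*\le Cb_1$. Therefore
$$nb_1\delta^2\ge cn^{1/4},\qquad h_0\asymp h. \tag{A.3}$$

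Choose $A_1$ so that $\Omega$, and the expectation of $B$ in (5), have eigenvalues in $[2/A_1,A_1/2]$. The weights always satisfy
$$|\omega_\iota^v|\le\frac{C\,\mathbf 1\{t_\iota\in J\}}{Nv},\qquad\sum_\iota|\omega^v_\iota|\le C. \tag{A.4}$$
They reproduce polynomials of degree less than $\beta$ unless $B^-=0$. By Bernstein's inequality, that event has probability at most $Ce^{-cNv}\le C/(Nv)$. We also always have $\|\widehat\Omega^--\Omega^{-1}\|\le C\|\widehat\Omega-\Omega\|$.

**Lemma 1** *With probability at least $1-C/n$, every $b_1$-cell $J$ satisfies $\|\tilde\alpha-\alpha\|_{\beta,J}\le C\delta$.*

*Proof.* Put $\nu(t)=E(x_iY^\circ_{i1}\mid t_{i1}=t)$. Since $E(Y_{i1}^2\mid t_{i1})\le C$, we have $|\nu-\Omega\alpha|\le C\delta$.

On a given cell, the entries of $\mathbf u(t_{i1})\{x_iY_{i1}^\circ-\nu(t_{i1})\}^T$ are centered, bounded by $C/\delta$, and have variance at most $Cb_1$. By Bernstein's inequality, their sums over $i$ exceed $nb_1\delta$ in absolute value with probability at most $C\exp(-cnb_1\delta^2)$. The events $B^-=0$ and $\|\widehat\Omega-\Omega\|>\delta$ obey the same probability bound.

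By (A.3) and a union bound, none of these events occurs on any cell, with probability at least $1-C/n$. Polynomial reproduction, (A.1) and (A.4) then give $\sup|\tilde\alpha-\alpha|\le C\delta$. Since $\tilde\alpha$ is a polynomial on $J$, comparison with the Taylor polynomial of $\alpha$ gives the stated norm bound. ∎

The complement of this event contributes $O(1/n)$ to the risk, because $\widehat\alpha$ is bounded. We now condition on subjects $n+1,\dots,2n$ and assume that the event holds. Put
$$X_i=x_i^T(\alpha-\tilde\alpha)+\eta_i,\qquad\theta_i=X_i+u_0-P_i,$$
so that $R_{ij}=\theta_i(t_{ij})+U_{ij}$. The pair $(x_i,\theta_i)$ is independent of the times and errors with $j>m_0$. Note that $|u_0|=EU\le C$. We drop the index $i$ when convenient.

**Lemma 2** *For every $k\ge1$ there is $C_k$ such that $E\|\theta/\delta\|_{\beta,J}^k\le C_k$ for every $b_1$-cell $J$.*

*Proof.* Let $I$ be the $b$-cell containing $J$, and put $\Lambda=1+\|\eta\|_s$. Lower a Taylor polynomial of $\eta+u_0$ on $I$ by a large multiple of $\Lambda\delta$. By (A.1) and Lemma 1, this gives a polynomial $q_0$ of degree less than $s$ with
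$$0\le X+u_0-q_0\le C\Lambda\delta\ \text{ on }I,\qquad\|X+u_0-q_0\|_{\beta,J}\le C\Lambda\delta,\qquad\sup_I|q_0|\le C'\Lambda.$$
It remains to bound the moments of $D/\delta$, where $D=\sup_I|P-q_0|\le m+C'\Lambda$. If $C'\Lambda>m$, then $D/\delta\le C\Lambda^{s+1}$ because $1/\delta\le m^s$. This case is covered by (C3).

If $C'\Lambda\le m$, then $q_0$ satisfies (6), so $\int_I(P-q_0)\ge0$. The polynomials on $[0,1]$ of degree less than $s$, with supremum norm one and nonnegative integral, form a compact equicontinuous set. Each has a positive maximum. Hence there is a fixed integer $\ell$ such that $P-q_0\ge cD$ throughout one of $\ell$ equal subintervals of $I$.

In each subinterval take the smallest $U_j$ among visits with $j\le m_0$, or $\infty$ if there are none. Let $U_*$ be the largest of these $\ell$ minima. The constraints (6) give $cD\le U_*+C\Lambda\delta$. For $0<z\le1/\delta$,
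$$\Pr(U_*>z\delta)\le\ell\exp\{-cm_0b(z\delta)^a\}\le C\exp(-cz^a).$$
The second inequality follows from (A.2) if $m\ge2$, and from $z\le1$ if $m=1$. This bounds the moments on $\{U_*\le1\}$.

Finally, $\{U_*>1\}$ has probability at most $C\exp(-c\delta^{-a})$. On it, $D/\delta\le2m/\delta$ is bounded by a constant times a power of $1/\delta$. ∎

Let $T$ be independent of $\theta$, and put $\bar\theta=E\theta(T)$. Since $ER=\bar\theta-u_0$,
$$\mu(t):=\Omega(\alpha-\tilde\alpha)(t)=E[x\{P(t)+ER\}]+G(t),\qquad G(t)=E[x\{\theta(t)-\bar\theta\}]. \tag{A.5}$$
The population versions of the quantities in (8) are
$$\lambda_{kl}=Ee^{-lU/\Delta_k},\qquad F_{kl}(z)=\frac{E\psi(z+U/\Delta_k)^l}{\lambda_{kl}},\qquad M_{kl}=EF_{kl}\{\theta(T)/\Delta_k\},$$
$$Q_{kl}(t)=\frac{E[xF_{kl}\{\theta(t)/\Delta_k\}]}{M_{kl}},\qquad G_k=\Delta_k\sum_{l=0}^rc_lQ_{kl}.$$

**Lemma 3** *Uniformly in $k\ge0$, $0\le l\le r$ and $b_1$-cells $J$, we have $M_{kl}\ge c$, $|Q_{kl}|\le C$, $\|G\|_{\beta,J}\le C\delta$ and $\|G_k-G\|_{\beta,J}\le C\delta2^{-kr}$.*

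*Proof.* By (C4), $\lambda_{kl}\ge c\min(\Delta_k,1)^a$ and
$$E\min(1,e^{-z-U/\Delta_k})=\int_0^\infty e^{-y}\Pr\{U\le\Delta_k(y-z)\}\,dy\le C\min(\Delta_k,1)^a(1+|z|)^a. \tag{A.6}$$
For $l\ge1$, the function $\psi^l$ and each of its derivatives are bounded by a constant times $\min(1,e^{-y})$. Also $F_{k0}\equiv1$. Hence
$$|F_{kl}^{(j)}(z)|\le C(1+|z|)^a,\qquad0\le j\le r+1. \tag{A.7}$$
Moreover $F_{kl}(z)=e^{-lz}$ for $z\ge-1$, so monotonicity gives $F_{kl}(z)\ge e^{-l|z|}$ for all $z$. Jensen's inequality and Lemma 2 now give the first three assertions.

Put $\epsilon=2^{-k}$ and $\vartheta=\theta/\delta$. Taylor's formula gives
$$F_{kl}(\epsilon y)=\sum_{j=0}^r\frac{(-l\epsilon y)^j}{j!}+\epsilon^{r+1}\varrho_{kl}(y).$$
By (A.7), $\varrho_{kl}$ and its first $r+1$ derivatives are bounded by $C(1+|y|)^{r+3}$. By the chain rule, $\|\varrho_{kl}\circ\vartheta\|_{\beta,J}$ is bounded by a fixed polynomial in $\|\vartheta\|_{\beta,J}$. Lemma 2 therefore yields
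$$E[xF_{kl}(\epsilon\vartheta)]=\sum_{j=0}^r(l\epsilon)^jN_j+O(\epsilon^{r+1}),\qquad M_{kl}=\sum_{j=0}^r(l\epsilon)^jD_j+O(\epsilon^{r+1}),$$
with the first remainder measured in $\|\cdot\|_{\beta,J}$. Here $N_j=E[x(-\vartheta)^j]/j!$ and $D_j=E\{-\vartheta(T)\}^j/j!$ are bounded in norm and do not depend on $k$ or $l$. Also $D_0=1$.

Let $B_j$ be the coefficients of the formal power series $\sum N_jz^j/\sum D_jz^j$. Multiplying out and using $M_{kl}\ge c$, we obtain
$$Q_{kl}=\sum_{j=0}^r(l\epsilon)^jB_j+O(\epsilon^{r+1}),\qquad B_1=N_1-N_0D_1=-G/\delta.$$
By (7), $G_k=\Delta_k\{-\epsilon B_1+O(\epsilon^{r+1})\}=G+O(\delta\epsilon^r)$. ∎

Write $\mathcal S_vF(t)=\sum_{i,j}\omega_{ij}^v(t)F(t_{ij})$. By (A.4) and Lemma 3, we can fix $A_2\ge L$ so that $|\mathcal S_vQ_{kl}|\le A_2$ always.

**Lemma 4** *For $v\in\{h_0,\dots,h_K\}$ and $k\ge0$, we have $E|\widehat G_k^v(t)-\mathcal S_vG_k(t)|^2\le C\Delta_k^2\,b/(nv)$.*

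*Proof.* Fix $l$ and put $Z_{ij}=\psi(R_{ij}/\Delta_k)^l/\lambda_{kl}$. Let $\mathcal T$ denote the times with $j>m_0$. By (A.6), (A.7) and Lemma 2,
$$E(Z_{ij}^2\mid\mathcal T)\le C\delta^{-a},\qquad E(Z_{ij}Z_{ij'}\mid\mathcal T)\le C\quad(j\ne j').$$
Let $S=\sum\omega^v_{ij}x_iZ_{ij}$ and $\widehat M=N^{-1}\sum Z_{ij}$. Then $E(S\mid\mathcal T)=M_{kl}\,\mathcal S_vQ_{kl}$ and $E\widehat M=M_{kl}$. Subjects are independent given $\mathcal T$, so (A.4) gives
$$E|S-E(S\mid\mathcal T)|^2\le C\delta^{-a}E\sum_{i,j}(\omega_{ij}^v)^2+CE\sum_i\Big(\sum_j|\omega^v_{ij}|\Big)^2\le\frac{C\delta^{-a}}{Nv}+\frac Cn\le\frac{Cb}{nv}.$$
The last step uses (A.2) and $v\le b$. Similarly, $\operatorname{var}\widehat M\le C\delta^{-a}/N+C/n\le Cb/(nv)$.

Treating the cases $\widehat M\ge M_{kl}/2$ and $\widehat M<M_{kl}/2$ separately, we get
$$|\Pi(S/\widehat M)-\mathcal S_vQ_{kl}|\le C|S-E(S\mid\mathcal T)|+C|\widehat M-M_{kl}|.$$
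Summing over $l$ proves the lemma. ∎

We now combine these bounds. Let $F=G_0$ if $k=0$, and $F=G_k-G_{k-1}$ if $1\le k\le K$. Lemma 3, (A.1) and the properties of the weights give
$$E|\mathcal S_{h_k}F(t)-F(t)|^2\le C\delta^24^{-kr}\left\{(h_k/b_1)^{2\beta}+\frac1{Nh_k}\right\}.$$
Here $1/N\le Cb/n$ and $\delta\asymp b_1^\beta=h_K^\beta$. In particular, $|G_K-G|\le C2^{-Kr}h_K^\beta$.

The first term of (9) estimates $E[x\{P(t)+ER\}]$ with mean squared error $O(1/n)$, because $x$ is bounded and $P(t)$ and $R$ have bounded second moments. By (A.5), Lemma 4 and Minkowski's inequality,
$$\{E|\widehat\mu(t)-\mu(t)|^2\}^{1/2}\le\frac C{\sqrt n}+C\sum_{k=0}^K\left\{2^k\delta\Big(\frac b{nh_k}\Big)^{1/2}+2^{-kr}h_k^\beta\right\}\le Ch^\beta.$$
The last step uses $h_k\asymp8^kh$, $r>3\beta$ and $\delta^2b/(nh)\asymp h^{2\beta}$.

Finally, $|\widehat\alpha-\alpha|\le A_1|\widehat\mu-\mu|+C\|\widehat\Omega-\Omega\|$. Removing the conditioning and using $E\|\widehat\Omega-\Omega\|^2\le C/n$ completes the proof. ∎

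### A.3 Proof of Theorem 2

From now on no visits are discarded, and $b,\delta$ are given by (4). We represent the errors as a mixture of regular distributions, a device used for Fisher information bounds by Bobkov et al. (2014).

**Lemma 5** *Under (C5) with $0<a<2$, there is a mixture representation $g=\sum_k\pi_kg_k$ with each $\sqrt{g_k}$ absolutely continuous and $\tau_k^{-2}:=\int\{(\sqrt{g_k})'\}^2<\infty$. If $\tau$ takes the value $\tau_k$ on component $k$, then for all $u,y>0$,*
$$\Pr(\tau\le u)\le Cu^a,\qquad E\min(\tau^{-2},y)\le Cy^{1-a/2}. \tag{A.8}$$

*Proof.* Let $\Theta(z)=\cos(\pi z/2)\mathbf 1\{|z|\le1\}$. For $k\ge0$, put $\Theta_k(y)=\Theta(-\log_2\min\{d(y),1\}-k)$. Then $\sum_k\Theta_k^2=1$ where $d>0$, and $\Theta_k$ has Lipschitz constant at most $C2^k$.

Set $\pi_kg_k=\Theta_k^2g$, omitting null components. By (C5), $\pi_k\le C2^{-ka}$ and $\pi_k\tau_k^{-2}\le C2^{k(2-a)}$. Hence
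$$\Pr(\tau\le u)\le\sum_k\pi_k\min(1,u^2\tau_k^{-2})\le C\sum_k\min(2^{-ka},u^22^{k(2-a)})\le Cu^a.$$
Integrating $\Pr(\tau^{-2}>z)$ over $0<z<y$ gives the second bound. ∎

Consider random effects given by finite sums $\eta=\sum_\iota\xi_\iota\phi_\iota$, where the $\xi_\iota$ are i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$. For one subject, now write $\tau_j$ for the value of $\tau$ at visit $j$. For $\mathbf y\in\mathbb R^m$, define
$$\mathcal Q(\mathbf y)=\min_\zeta\left\{\frac{\pi^2}4|\zeta|^2+\sum_j\tau_j^{-2}\Big(y_j-\sum_\iota\zeta_\iota\phi_\iota(t_j)\Big)^2\right\}. \tag{A.9}$$
This is a generalized least squares form. It equals $\mathbf y^TV^{-1}\mathbf y$, where $V=4\pi^{-2}\Phi\Phi^T+\operatorname{diag}(\tau_j^2)$ and $\Phi=(\phi_\iota(t_j))_{j,\iota}$.

Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, where $P$ and $P'$ are the laws of one subject's data under two coefficient vectors that differ only by $\varphi$ in the first coordinate. Then
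$$H^2\le L^2\,E\mathcal Q\{\varphi(t_1),\dots,\varphi(t_m)\}. \tag{A.10}$$

To see this, reveal the mixture labels and condition on them, the times and the covariates. A shift of the responses by $\mathbf y$ is produced by shifting $\xi$ by $\zeta$ and the errors by $\mathbf y-\Phi\zeta$. Shifting a density $g_0$ by $z$ gives squared Hellinger distance at most $z^2\int\{(\sqrt{g_0})'\}^2$. Squared Hellinger distance is subadditive over independent coordinates and does not increase under measurable maps. Minimizing over $\zeta$ and averaging gives (A.10). This is a form of the matrix Fisher information inequality; compare Zamir (1998).

If responses outside a time window are withheld, (A.10) holds with their terms omitted from (A.9). The next lemma applies to that version too.

**Lemma 6** *Let $\Gamma\ge1$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$. Suppose that some random effect of the above form satisfies (C3), and that $E\{\mathcal Q(\mathbf e_1)\mid t_1\}\le C\Gamma$ whenever $t_2,\dots,t_m$ are i.i.d. with density at most $2L$. Then the minimax risk is at least $c\{(nm\Gamma)^{-2\beta/(2\beta+1)}+n^{-1}\}$.*

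*Proof.* Let $\kappa,\kappa'>0$ be small constants. For the random intercept $\eta=\kappa\xi$ and $\varphi\equiv\kappa'n^{-1/2}$, (A.10) gives $nH^2\le C(\kappa'/\kappa)^2$. Le Cam's two-point bound yields the term $c/n$.

Put $v=(nm\Gamma)^{-1/(2\beta+1)}$. If $mv>1$, then $v^{2\beta}=1/(nmv\Gamma)\le1/n$ and we are done. Otherwise let $\varphi$ be a rescaled smooth bump of height $\kappa'v^\beta$, supported in an interval $J$ of length at most $v$. Let $N_J$ be the number of the subject's visits in $J$. Since $\sqrt{\mathcal Q}$ is a seminorm,
$$\mathcal Q\{\varphi(t_1),\dots,\varphi(t_m)\}\le N_J\sum_j\varphi(t_j)^2\mathcal Q(\mathbf e_j).$$

We have $N_J\le\prod_{j\ge2}\{1+\mathbf 1_J(t_j)\}$. Absorb this product into the density of $t_2,\dots,t_m$. The new marginal density is at most $2L$, and the normalizing constant is at most $(1+Lv)^m\le e^L$. By symmetry and (A.10),
$$nH^2\le C\kappa'^2\,nm\Gamma v^{2\beta+1}=C\kappa'^2.$$
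For pointwise risk, apply the two-point bound with a bump centered at $t_0$. For integrated risk, apply Assouad's lemma with $\lfloor1/v\rfloor$ disjoint bumps. For small $\kappa'$, all these coefficient functions satisfy (C3), and both arguments give $cv^{2\beta}$ (Tsybakov 2009, Theorems 2.2 and 2.12). ∎

Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. We use the random effect
$$\eta(t)=\kappa\xi_*+\kappa\delta\sum_{l=0}^{1/b}\chi(t/b-l)\sum_{k=0}^{m-1}2^{-k}\xi_{lk}(t/b-l)^k. \tag{A.11}$$
The $j$th derivative of the second term is bounded by $C_j\kappa b^{s-j}$, uniformly in $m$. Thus $\|\eta\|_s\le C\kappa$, and (C3) holds for small fixed $\kappa$.

**Lemma 7** *For the random effect (A.11), there is a variable $W$, not involving $\tau_1$, such that $\mathcal Q(\mathbf e_1)\le\min(\tau_1^{-2},W)$. If $t_2,\dots,t_m$ are i.i.d. with density at most $2L$, then*
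$$E(W^\gamma\mid t_1)\le C_\gamma\delta^{-2\gamma}\qquad\text{for }0<\gamma<\min\{1,(1+a)/2\}.$$

*Proof.* Taking $\zeta=0$ gives $\mathcal Q(\mathbf e_1)\le\tau_1^{-2}$. For the other bound, we move the random effect by one at $t_1$ while keeping it fixed at the most precise of the other visits.

Let $l$ be an integer nearest to $t_1/b$, and put
$$z_j=t_j/b-l,\qquad d_j=|z_j-z_1|,\qquad\rho_j=\max(\tau_j/\delta,d_j).$$
Let $\mathcal N=\{j\ge2:|z_j|\le1,\ \tau_j/\delta<d_j\}$, and define
$$q(z)=\prod_{j\in\mathcal N}\frac{z-z_j}{z_1-z_j}=\sum_kq_kz^k,\qquad\Xi=\prod_{j\in\mathcal N}\frac3{\rho_j}.$$
The norm $\sum_k2^k|q_k|$ is submultiplicative, so it is at most $\Xi$. In particular, $|q|\le\Xi$ on $[-1,1]$.

In (A.9), take $\zeta_{lk}=2^kq_k/(\kappa\delta)$ and set the other coordinates to zero. The resulting shift of $\eta$ is $\chi q$. It equals one at $z_1$, and it vanishes at $z_j$ if $j\in\mathcal N$ or $|z_j|>1$. At the remaining visits, $\tau_j=\delta\rho_j$. Hence
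$$\mathcal Q(\mathbf e_1)\le\frac{C\Xi^2}{\delta^2}\Big(1+\sum_{j\ge2,\ j\notin\mathcal N,\ |z_j|\le1}\rho_j^{-2}\Big)\le\frac C{\delta^2}\prod_{j\ge2}\big(1+9\rho_j^{-2}\mathbf 1\{|z_j|\le1\}\big)=:W.$$

Given $t_1$, the factors are independent. By (A.8) and (A.2),
$$\Pr(|z_j|\le1,\ \rho_j\le u\mid t_1)\le Cb\min(u,1)(\delta u)^a\le\frac Cm\min(u^{1+a},u^a).$$
Also $(1+9\rho^{-2})^\gamma-1\le C\min(\rho^{-2\gamma},\rho^{-2})$. Summing over dyadic ranges of $\rho_j$, the $\gamma$th moment of each factor is at most
$$1+\frac Cm\sum_{k\ge0}\{2^{k(2\gamma-1-a)}+2^{k(a-2)}\}\le1+\frac{C_\gamma}m.$$
The product of these $m-1$ moments is bounded. ∎

Take $\gamma=1-a/2$. The condition $\gamma<(1+a)/2$ is exactly $a>1/2$. Averaging first over $\tau_1$, (A.8) and Lemma 7 give
$$E\{\mathcal Q(\mathbf e_1)\mid t_1\}\le CE(W^{1-a/2}\mid t_1)\le C\delta^{a-2}.$$
Since $m\delta^{a-2}\asymp m_*$, Lemma 6 with $\Gamma=\delta^{a-2}$ proves the first assertion.

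The risk of a linear estimator is unchanged if the errors are replaced by Gaussian errors of the same variance. For those errors, (A.10) holds with $\tau_j=2\sigma$. Lemma 6 with $\Gamma=1$ then gives (2). ∎

### A.4 Proof of Theorem 3

Use the random effect (A.11), and omit from (A.9) the visits outside the window. This can only decrease $\mathcal Q$. Shifting only the random intercept gives
$$\mathcal Q(\mathbf e_1)\le W_0:=C+\sum_{j\ge2}\tau_j^{-2}\mathbf 1\{|t_j-t_0|\le w\}.$$

We work conditionally on $t_1$, with the other times as in Lemma 6. Put $y_0=(1+mw)^{2/a}$ and $\gamma=1-a/2$. Since $a\ge1$, we have $\gamma\le1/2\le a/2$.

For nonnegative variables $Z_j$, $\Pr(\sum Z_j>y)\le\sum E\min(1,Z_j/y)$. Together with (A.8), this gives
$$\Pr(W_0>y)\le C(y_0/y)^{a/2}\le C(y_0/y)^\gamma,\qquad y\ge y_0.$$
Lemma 7 with exponent $3/4$ gives $\Pr(W>y)\le C\delta^{-3/2}y^{-3/4}$. Splitting the tail integral at $y_0$ and $y_0\delta^{-6}$, we obtain
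$$E\min(W_0,W)^\gamma\le y_0^\gamma+Cy_0^\gamma\log(\delta^{-6})+C\delta^{-3/2}\int_{\delta^{-6}}^\infty y^{-5/4}\,dy\le Cy_0^\gamma\log(3m).$$
By (A.8), Lemma 6 applies with $\Gamma=(1+mw)^{(2-a)/a}\log(3m)$. ∎

### A.5 Proof of Theorem 4

*Lower bound.* Take $\eta(t)=\kappa(\xi_0+\xi_1t)$. In (A.9), the difference $y_1-y_2$ can be absorbed by either error or by the slope. Thus
$$\mathcal Q(\mathbf y)\le C|\mathbf y|^2+\frac{C(y_1-y_2)^2}{\max(\tau_1,\tau_2,|t_1-t_2|)^2}.$$
Since $\Pr\{\max(\tau_1,\tau_2)\le u\}\le Cu^{2a}$, we have $E\max(\tau_1,\tau_2,z)^{-2}\le Cz^{2a-2}$. For a bump of width $v\le1$ and height $\kappa'v^\beta$, (A.10) gives
$$H^2\le C\kappa'^2v^{2\beta+1}\Big\{1+\int_0^\infty\min(1,z^2/v^2)\,z^{2a-2}\,dz\Big\}\le C\kappa'^2v^{2\beta+2a}.$$
The integral converges because $0<a<1/2$. Take $v=n^{-1/(2\beta+2a)}$ and conclude as in Lemma 6.

*Upper bound.* We use differences between nearby visits. Close pairs of random design points also drive the variance estimator of Shen et al. (2020).

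The variable $\varepsilon^*=\varepsilon_1-\varepsilon_2$ has characteristic function $(1+z^2)^{-a}$. Its density at $y$ is at most
$$C\int_0^\infty u^{a-1}(u+|y|)^{a-1}\,du\le C|y|^{2a-1}.$$
Hence every interval of length $u$ has probability at most $Cu^{2a}$.

Let $\mathcal F$ be the Fourier transform of $y\chi(y)$, and define
$$\Psi_\Delta(y)=\frac\Delta{2\pi}\int e^{izy/\Delta}\,\mathcal F(z)\,(1+z^2/\Delta^2)^a\,dz.$$
By Fourier inversion, $E\Psi_\Delta(\theta+\varepsilon^*)=\theta\chi(\theta/\Delta)$ for every real $\theta$.

The multiplier $(1+z^2/\Delta^2)^a$ is at most $1+\Delta^{-2a}|z|^{2a}$, and its derivative is at most $2a\Delta^{-2a}|z|^{2a-1}$ in absolute value. A direct bound and one integration by parts give $|\Psi_\Delta(y)|\le C\Delta(1+\Delta^{-2a})/(1+|y|/\Delta)$. Summing over intervals of length $\Delta$, we get
$$\sup_\theta E\Psi_\Delta(\theta+\varepsilon^*)^2\le C\Delta^2(1+\Delta^{-2a})^2\min(1,\Delta^{2a})\le C\Delta^2(1+\Delta^{-2a}). \tag{A.12}$$

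Let $\mathcal K_k$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on $2^{-k}$-cells. The function $\mathcal K_k(t,\cdot)$ integrates to one, is bounded by $C2^k$, and is supported in the cell containing $t$. Put $\mu=\Omega\alpha$ and $\mathcal D_k=\mathcal K_k-\mathcal K_{k-1}$. Since $\mathcal D_k(t,\cdot)$ integrates to zero,
$$\mathcal D_k\mu(t)=\iint\mathcal D_k(t,u)\,\mathcal K_k(t,u')\,\{\mu(u)-\mu(u')\}\,du\,du'.$$
With $A$ a large constant, estimate this by
$$\frac1n\sum_ix_i\,\mathcal D_k(t,t_{i1})\,\mathcal K_k(t,t_{i2})\,\Psi_\Delta(Y_{i1}-Y_{i2}),\qquad\Delta=A2^{-k}\log n.$$

In every nonzero term, $Y_{i1}-Y_{i2}=\theta+\varepsilon^*$ with $|\theta|\le C(1+\|\eta_i\|_s)2^{-k}$. A bias arises only when $|\theta|>\Delta/2$. By (C3), it is at most $C2^{-k}/n$ for large $A$. By (A.12), the variance is at most $C4^{ak}n^{-1}\log^2n$.

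Estimate $\mathcal K_0\mu(t)$ by $n^{-1}\sum_ix_i\mathcal K_0(t,t_{i1})Y_{i1}$, which is unbiased with variance $O(1/n)$, and add the estimates for $k=1,\dots,k_*$. Since $|\mathcal K_{k_*}\mu-\mu|\le C2^{-k_*\beta}$, the root mean squared error is at most
$$C\{2^{-k_*\beta}+2^{ak_*}n^{-1/2}\log n\},$$
uniformly in $t$. Choose $2^{k_*}\asymp(n/\log^2n)^{1/(2\beta+2a)}$ and multiply by $\Omega^{-1}$. This proves the upper bound. The last assertion follows because $\beta/(\beta+a)>2\beta/(2\beta+1)$ when $a<1/2$. ∎
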